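\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Step}{\mathrm{Step}}

\begin{document}

\title{Limits on the Speed of Service Discovery in NDN-based Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orchestration in computing networks built on Named Data Networking (NDN) can be guided by service discovery, in which every node learns its shortest distance through each function chain. We ask how fast any discovery protocol can be. The network has $n$ nodes, hop diameter $D$, symmetric and polynomially bounded link lengths, and $O(\log n)$-bit control messages. A known catalog lists $S$ chains of length $K$ over a library of $F$ functions, with $K$ and $F$ at least a sufficiently large multiple of $\log n$. For $SK\le n$, we prove that exact discovery needs $\tilde\Omega(\sqrt{nSK})$ timeslots, even if the library has logarithmic size. Now allow distances to be overestimated by a factor $\alpha$ that is superpolylogarithmic and at most a small multiple of $K/\log n$. We prove that the optimal worst-case time is then $\sqrt{nQ}+D$, up to a factor $n^{o(1)}$, where $Q=F+S\sqrt{K/\alpha}$, provided $Q\le n$. The lower bound also covers all smaller $\alpha$. The matching protocol combines hierarchical clustering with adaptive sampling of chain segments.
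\end{abstract}

\section{Introduction}
\label{sec_intro}
A service in a computing network passes data through a chain of functions, each of which may be available at many nodes. Backpressure control of such services is throughput optimal, and a bias toward short routes can greatly reduce its delay \cite{dcnc}. The bias requires topological knowledge that a distributed network does not have at the outset. The Service Discovery Assisted Dynamic Orchestration (SDADO) scheme of Feng et al.\ \cite{sdado} therefore begins with a discovery phase, which gives nodes estimates of their minimum \emph{abstract distances} through the chain segments. Its discovery packets follow the candidate routes hop by hop, and a shortest route through $K$ functions in an $n$-node network can have order $nK$ hops. The cost of this phase is not analyzed in \cite{sdado}. We determine how far it can be reduced.

Centrally, these distances are computed by a shortest-path search in a layered graph \cite{choi,sallam}. They are also the work function of a metrical task system \cite{bls}. Distributed results mostly concern ordinary distances. With short messages and hop diameter $D$, approximating the distances from one source takes $\tilde\Theta(\sqrt n+D)$ timeslots \cite{dassarma,bfkl}, and $S\le n$ sources can be handled in $n^{o(1)}(\sqrt{nS}+D)$ timeslots \cite{en}. Repeating the latter once per stage costs about $K\sqrt{nS}$ for $S$ chains, even if the accumulation of error is ignored. The general method of \cite{congested} for simulating layered graphs also pays linearly in the number of layers. We know of no earlier lower bound that grows with $K$, and of no protocol that exploits the reuse of named functions across chains.

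Let the chains be drawn from a library of $F$ functions, and let $\alpha$ be the permitted overestimation factor, or \emph{stretch}. For symmetric networks with polynomially bounded lengths, we contribute the following.
\begin{enumerate}
\item[i)] We prove a lower bound of $\tilde\Omega(\min\{n,\sqrt{nQ}\})$ timeslots, with
\[
Q=F+S\min\Big\{K,\sqrt{K/(\alpha-1)}\Big\},
\]
whenever $F$ and $K/\alpha$ exceed a suitable multiple of $\log n$.
\item[ii)] We design a protocol that matches this bound up to $n^{o(1)}$ for every superpolylogarithmic stretch in that range, when $Q\le n$. For subpolynomial such stretch, a small library and a small diameter, the optimal time is thus governed by $K^{1/4}$, whereas exact discovery costs at least a factor $K^{1/2}$.
\item[iii)] We show that chains with little sharing, $F=\Theta(SK)\le n$, take $\sqrt{nSK}+D$ timeslots up to $n^{o(1)}$, for every stretch from $1+\epsilon$ to polynomial.
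\end{enumerate}

The lower bound uses the path-and-tree network and the simulation argument of \cite{pr,dassarma}; the catalog placed on it is new. The protocol in ii) uses random hierarchical partitions \cite{bartal,bel}. Its idea of evaluating a recursion of sums and minima at randomly chosen precisions comes from the edit distance algorithm of Andoni, Krauthgamer and Onak \cite{ako}. Here the cost may be spread arbitrarily along the chain, so the segments must be chosen adaptively by each cluster. The upper bound in iii) is a short application of \cite{zuzic}.

Section \ref{sec_model} gives the model and Section \ref{sec_lower} the lower bound. Sections \ref{sec_protocol} and \ref{sec_analysis} describe and analyze the protocol, and Section \ref{sec_conclusion} concludes. Proofs are in the appendices.

\section{System Model}
\label{sec_model}
\subsection{Network and Service Model}
The network $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $n$ nodes with distinct $O(\log n)$-bit identifiers. Its hop diameter is at most $D$. In each timeslot, each link carries $O(\log n)$ control bits in each direction, and local computation is free. This is the CONGEST model.

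Link $(i,j)$ has an abstract length $l_{ij}$, which in \cite{sdado} is a reciprocal capacity. Let $d(u,v)$ be the resulting distance. The library has $F$ functions, including the data sources. Executing function $f$ at node $v$ has length $l_v(f)$, which is infinite if $v$ does not host $f$. Every function has at least one host.

The catalog has $S$ services. A service $\phi$ is a sequence $f_0,\dots,f_K$ of library functions, where $f_0$ produces the data and $K\ge1$. A function may occur several times in the catalog. We assume $2\le F\le S(K+1)$. Initially, each node knows $n$, the catalog, the lengths of its links and its own values $l_v(f)$.

\begin{assume}\label{assume}
Link lengths are symmetric. All finite lengths are positive integers. These lengths, and the parameters $S,K,F,\alpha$, are bounded by polynomials in $n$.
\end{assume}

Assumption \ref{assume} holds throughout. Integrality corresponds to the quantization of distances in \cite{sdado}.

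\subsection{Discovery Problem}
The minimum abstract distance of node $i$ through the segment $f_0,\dots,f_k$ of service $\phi$ is
\begin{equation}\label{eq_L}
L_i^{(\phi,k)}=\min_{v_0,\dots,v_k}\ \sum_{t=0}^{k}\big[l_{v_t}(f_t)+d(v_t,v_{t+1})\big],
\end{equation}
where $v_{k+1}=i$. By the triangle inequality, it is nondecreasing in $k$.

A protocol has stretch $\alpha\ge1$ if, with probability at least $2/3$, every node $i$ outputs a number in $[L_i^{(\phi,k)},\alpha L_i^{(\phi,k)}]$ for every $(\phi,k)$. Let $T^*$ be the smallest worst-case running time of such a protocol, for given $n,D,S,K,F,\alpha$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, and ``w.h.p.'' means with probability $1-n^{-c}$ for any desired constant $c$.

\subsection{Known Primitives}
\begin{fact}[\cite{razborov}]\label{fact_disj}
Two parties holding $x,y\in\{0,1\}^N$ must exchange $\Omega(N)$ bits to decide, with shared randomness and error at most $1/3$, whether $x_s=y_s=1$ for some $s$.
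\end{fact}

\begin{fact}[{\cite[Thm.~1.1 and Sec.~6]{bel}}]\label{fact_ldd}
For $r>0$, the nodes can sample a partition of $\mathcal V$ in $\tilde O(\sqrt n+D)$ timeslots with two properties. W.h.p., any two nodes of a cell are within distance $r$. Each link $(i,j)$ is cut with probability $O(l_{ij}\log n/r)$.
\end{fact}

For $r<1$, or $r$ above the weighted diameter, the two trivial partitions serve.

\section{Lower Bound on Service Discovery}
\label{sec_lower}
\subsection{Hard Network}
\label{subsec_network}
Given an integer $1\le M\le n/100$, let $m$ be the power of two in $(\sqrt{nM}/2,\sqrt{nM}]$, and let $\Gamma=\lfloor n/(2m)\rfloor$. The network has the following parts.
\begin{itemize}
\item There are $\Gamma$ paths of $m$ nodes each, arranged in columns $1,\dots,m$. Their links have length $1$. The first node of path $\gamma$ is called $a_\gamma$.
\item Each end of each path has $M$ pendant nodes, attached by links of length $W=(K+1)(m+1)$.
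\item There is a complete binary tree with $m$ leaves, and leaf $t$ is linked to all path nodes in column $t$. Every link incident to a tree node has length $W'=\lceil\alpha(2K+1)W\rceil+1$.
\end{itemize}
Since $5M\le m\le n/10$, this uses at most $0.9n$ nodes. The remaining nodes are attached to the root. The hop diameter is at most $2\log_2n+4$, and $\Gamma M\ge m/4$.

The root hosts every function. Each $a_\gamma$ hosts a data source $f_0$ that is common to all services. All finite execution lengths are $1$. Only the functions hosted by the pendant nodes will vary.

\subsection{Hard Catalog}
\label{subsec_catalog}
Put $\mu=\lceil\log_2(2SK)\rceil$, and suppose that $F>2\mu$. We divide stages $1,\dots,K$ of each chain into $B$ \emph{blocks} of consecutive stages. Each block of each distinct chain receives its own codeword $w=(w_0,\dots,w_{\mu-1})\in\{0,1\}^\mu$.

Let $F'$ be the largest multiple of $\mu$ with $2F'<F$. The library contains functions $g_{s,0}$ and $g_{s,1}$ for $0\le s<F'$. Stage $k$ of block $w$ requests
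\[
g_{\,k\bmod F',\ w_{k\bmod\mu}}.
\]
A \emph{server for $w$} hosts exactly the functions $g_{s,w_{s\bmod\mu}}$, $0\le s<F'$. It can execute all of block $w$, but it cannot execute $\mu$ consecutive stages of any other block.

A path with a server for every block of a chain thus completes the chain in $B$ visits. One missing server forces about $K/(B\mu)$ further visits. This is noticeable at stretch $\alpha$ as long as $K/(B\mu)$ exceeds $(\alpha-1)B$, which explains the square root below.

\begin{thm}\label{thm_lower}
Every protocol of stretch $\alpha$ needs
\[
\tilde\Omega\big(\min\{n,\sqrt{nQ}\}\big)
\]
timeslots on some network of hop diameter at most $2\log_2n+4$, for each of the following values of $Q$:
\begin{enumerate}
\item[i)] $Q=F$;
\item[ii)] $Q=S\min\{K,\sqrt{K/(\alpha-1)}\}$, provided $F>2\mu$ and $K\ge8\alpha\mu$. For $\alpha=1$ this means $Q=SK$.
\end{enumerate}
If $F\ge3K$, no chain of the hard catalog in ii) repeats a function. In addition, $T^*=\Omega(D)$ for $2\le D<n$.
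\end{thm}
\begin{proof}
See Appendix \ref{app_lower}.
\end{proof}

Bounds i) and ii) hold even if all nodes know the topology and the link lengths. They also hold if only the tree links, which have the lowest capacity, are limited in control bandwidth.

\section{Sampling-Based Service Discovery}
\label{sec_protocol}
Let $\lambda=\lceil c_0\log^2n\rceil$ for a sufficiently large constant $c_0$. Fix an integer $b\ge2$, and suppose that $\alpha\ge b\lambda^6$. We replace every infinite $l_v(f)$ by a polynomially bounded integer that exceeds all the distances \eqref{eq_L}. This leaves those distances unchanged.

\subsection{Cluster Hierarchy}
Let $X$ be a power of two, which serves as a guess for the distance. Set
\[
h=\lceil\log_b(K+1)\rceil,\qquad \Delta_j=4\lambda Xb^{j-h}\quad(0\le j\le h).
\]
Apply Fact \ref{fact_ldd} with each radius $\Delta_j$. The \emph{level-$j$ clusters} are the connected components left after deleting the links cut at any of the radii $\Delta_j,\dots,\Delta_h$.

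The clusters are nested, and the \emph{children} of a level-$j$ cluster are the level-$(j-1)$ clusters inside it. W.h.p., the nodes of a level-$j$ cluster are within distance $\Delta_j$ of each other. A link of length $l$ joins different level-$j$ clusters with probability at most $\lambda l/\Delta_j$.

Fix a service and a segment $I=\{0,\dots,k\}$. Halve $I$ recursively, as evenly as possible, down to single stages. By an \emph{interval} we mean a node $J$ of this binary tree, and we write $J_1,J_2$ for its halves.

For $u,v$ in one level-$h$ cluster, let $\tau(u,v)=0$ if they share a level-$0$ cluster. Otherwise let $\tau(u,v)=\Delta_j$, where $j$ is the lowest level at which they share a cluster. For a cluster $C$, define
\begin{align*}
\beta(C,J)&=\sum_{t\in J}\min_{v\in C}l_v(f_t),\\
\opt(C,J)&=\min_{(v_t)\in C^J}\Big[\sum_{t\in J}l_{v_t}(f_t)+\!\!\sum_{t,t+1\in J}\!\!\tau(v_t,v_{t+1})\Big].
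\end{align*}
Once a cluster has aggregated $F$ minima, it can evaluate $\beta$ for every service without communication. The difficulty is to estimate $\opt-\beta$.

\subsection{Estimator}
Algorithm \ref{alg_step} estimates $\opt(C,J)$ at a precision $\pi$. An interval that no child can serve cheaply is split. An interval whose remaining uncertainty is small compared with $\pi$ is thinned: it is dropped, or kept with double weight and finer precision.

\begin{algorithm}
\caption{$\Step(C,J,\pi)$ at a level-$j$ cluster $C$}
\label{alg_step}
\begin{algorithmic}[1]
\IF{$j=0$ or $|J|=1$}
\STATE Return $\beta(C,J)$.
\ENDIF
\IF{$\pi<\lambda^2|J|\Delta_j$}
\STATE \emph{Probe:} $u\gets\min_{C'}\Est(C',J,\pi/\lambda^6)$, over the children $C'$ of $C$.
\IF{$u>\lambda^2\Delta_j$}
\STATE \emph{Split:} return\\ $2\Delta_j+\Step(C,J_1,\pi)+\Step(C,J_2,\pi)$.
\ELSIF{$\pi\le\lambda^4\Delta_j$}
\STATE \emph{Stop:} return $u$.
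\ENDIF
\ENDIF
\STATE \emph{Thin:} with probability $1/2$ return $\beta(C,J)$; otherwise return $2\,\Step(C,J,\pi/2)-\beta(C,J)$.
\end{algorithmic}
\end{algorithm}

It remains to define $\Est$. A \emph{run} is an invocation of $\Step$ together with its recursive steps at the same cluster, grouped into generations by recursion depth. The \emph{mass} of a step or call with arguments $(J,\pi)$ is $|J|/\pi$. Let $\sigma=2b\lambda^4$. A run \emph{overflows} if some generation has total mass above $\lambda$ times the initial mass while the earlier generations contain at most $\sigma$ splits.

The call $\Est(C,J,\pi)$ repeats independent runs of $\Step(C,J,\pi)$ until one does not overflow, and returns the value of that run. All invocations use fresh randomness.

\subsection{Protocol}
A level-$h$ cluster $C$ \emph{tests} the index $k$ by computing $\Est(C,\{0,\dots,k\},\pi_0)$ and accepting if the value is at most $Y$, where
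\[
\pi_0=\frac{\alpha X}{8\lambda},\qquad Y=16b\lambda^5X.
\]
Algorithm \ref{alg_main} turns the tests into distance estimates. All services are handled in parallel.

\begin{algorithm}
\caption{Discovery for service $\phi$}
\label{alg_main}
\begin{algorithmic}[1]
\FOR{$X=1,2,4,\dots$, up to twice a polynomial bound on the distances}
\STATE Sample $\Theta(\log n)$ independent hierarchies.
\STATE In each, every level-$h$ cluster binary-searches for an accepted index whose successor is rejected. Index $-1$ counts as accepted and $K+1$ as rejected. Any other index is accepted if one of $\Theta(\log n)$ tests accepts it.
\STATE Node $i$ sets $k_i(X)$ to the largest index found by a cluster containing it.
\ENDFOR
\STATE For each $k$, node $i$ outputs $\alpha X/2$ for the smallest $X$ with $k_i(X)\ge k$.
\end{algorithmic}
\end{algorithm}

\section{Algorithm Analysis}
\label{sec_analysis}
The first lemma shows that the estimator respects any one cheap placement in expectation. Fix nodes $v_0,\dots,v_k$ in a level-$h$ cluster. Let $j(J)$ be the lowest level at which one cluster contains $\{v_t:t\in J\}$. Put $\theta_0=0$ and $\theta_j=\lambda^2\Delta_j$ for $j\ge1$, and define
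\[
\Phi(J)=\sum_{t\in J}l_{v_t}(f_t)+\sum_{\text{intervals }J'\subseteq J}\theta_{j(J')}.
\]

\begin{lem}\label{lem_mean}
Fix the hierarchy. If the level-$h$ cluster $C$ contains $v_0,\dots,v_k$, then $\E\,\Est(C,I,\pi_0)\le2\Phi(I)$.
\end{lem}
\begin{proof}
See Appendix \ref{app_mean}.
\end{proof}

The second lemma shows that sampling rarely makes an expensive segment look cheap.

\begin{lem}\label{lem_tail}
Fix the hierarchy and a level-$h$ cluster $C$. With probability at least $1-e^{-\lambda/2}$,
\[
\opt(C,I)\le2\,\Est(C,I,\pi_0)+2\lambda\pi_0+\Delta_h.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app_tail}.
\end{proof}

Two different bounds limit the number of probes. High-level clusters make few, because a run can be ended after $\sigma$ splits. Low-level clusters make few, because thinning removes most of their intervals. The two bounds meet near $\sqrt{K/\alpha}$.

\begin{thm}\label{thm_upper}
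Let $b\ge2$ be an integer and $\alpha\ge b\lambda^6$. W.h.p., Algorithm \ref{alg_main} achieves stretch $\alpha$ and can be executed in
\[
(\log n)^{O(1+\log_bK)}\big(\sqrt{nQ_b}+Q_b+D\big)
\]
timeslots, where $Q_b=F+S(1+\sqrt{bK/\alpha})$.
\end{thm}
\begin{proof}
See Appendix \ref{app_upper}.
\end{proof}

Small and very large stretch can be obtained from known tools.

\begin{thm}\label{thm_layer}
For fixed $\epsilon>0$, stretch $1+\epsilon$ is achievable w.h.p.\ in $n^{o(1)}(\sqrt{nSK}+SK+D)$ timeslots. Stretch $4(K+1)$ is achievable w.h.p.\ in $n^{o(1)}(\sqrt{nF}+F+D)$ timeslots.
\end{thm}
\begin{proof}
See Appendix \ref{app_layer}.
\end{proof}

\begin{coro}\label{coro}
Let $2\log_2n+4\le D<n$. Then
\[
T^*=n^{\pm o(1)}\big(\sqrt{nQ}+D\big)
\]
in each of the following cases, provided $Q\le n$:
\begin{enumerate}
\item[i)] $Q=F+S\sqrt{K/\alpha}$, if $F>2\mu$ and $(\log n)^{\omega(1)}\le\alpha\le K/(8\mu)$;
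\item[ii)] $Q=SK$, if $F=\Theta(SK)$ and $\alpha\ge1+\epsilon$ for a fixed $\epsilon>0$;
\item[iii)] $Q=F$, if $\alpha\ge4(K+1)$.
\end{enumerate}
\end{coro}
\begin{proof}
Theorem \ref{thm_lower} gives the lower bounds, and Theorem \ref{thm_layer} gives the upper bounds in ii) and iii). For i), apply Theorem \ref{thm_upper} with $b=\lfloor\min\{\alpha/\lambda^6,2^{\sqrt{\log n}}\}\rfloor$. Then $b=n^{o(1)}$ and $\log b/\log\log n\to\infty$, so the leading factor is $n^{o(1)}$.
\end{proof}

For example, take $S=K=n^{2/5}$, $F=3K$ and logarithmic diameter. Exact discovery needs $\tilde\Omega(n^{9/10})$ timeslots. At stretch $2^{\sqrt{\log n}}$, the optimal time is $n^{4/5\pm o(1)}$.

The saving from shared functions depends on a modeling choice in \cite{sdado}: link lengths do not change from stage to stage. Suppose instead that the term $d(v_t,v_{t+1})$ in \eqref{eq_L} were multiplied by the size of the stage-$t$ data packet. Use the hard catalog with $B=\lfloor K/\mu\rfloor$. Give size $1$ to stage $0$ and to the last stage of each block, and a size above $\alpha(2B+1)$ to all other stages. A missing server then forces one very expensive move inside its block. The proof of Theorem \ref{thm_lower} now gives $Q=SK$ at every polynomial stretch, whenever $F>2\mu$ and $K\ge\mu$.

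\section{Conclusions}
\label{sec_conclusion}
We have bounded the speed of every protocol for the discovery problem behind SDADO, and matched the bound up to $n^{o(1)}$ in the three regimes of Corollary \ref{coro}. With a small library and moderate stretch, approximation reduces the worst-case communication load of a chain from at least about $K$ to about $\sqrt{K/\alpha}$, and no further.

Our protocols need symmetric lengths and return distance estimates. We make no claim about the data delay obtained by forwarding with these estimates. Matching upper bounds remain open for exact discovery, and for constant stretch when $F$ is much smaller than $SK$.

\appendices
\section{Proof of Theorem \ref{thm_lower}}
\label{app_lower}
Use the network of Section \ref{subsec_network}. Index the pendants at each end of path $\gamma$ by $M$ labels $w$. Alice holds bits $x_{\gamma,w}$ and Bob holds bits $y_{\gamma,w}$. The left pendant $(\gamma,w)$ is active if $x_{\gamma,w}=0$, and the right one is active if $y_{\gamma,w}=0$. Inactive pendants host nothing. We say that $w$ is \emph{missing} on $\gamma$ if $x_{\gamma,w}=y_{\gamma,w}=1$.

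\subsection{Simulation}
Suppose that the outputs of the nodes $a_\gamma$ reveal whether some label is missing on some path. We show that the running time satisfies
\begin{equation}\label{eq_sim}
T=\Omega(\sqrt{nM}/\log^2n).
\end{equation}
We may assume $T\le m/2$.

Give each node a range of columns. A path node has its own column, and a tree node has the columns of the leaves below it. Left and right pendants have columns $0$ and $m+1$, respectively. Spare nodes have the range of the root. Let $\mathcal A_t$ be the set of nodes whose range starts at or before column $m-t$. Let $\mathcal B_t$ be the set whose range ends at or after column $t+1$.

With shared randomness, Alice knows the initial states in $\mathcal A_0$ and Bob knows those in $\mathcal B_0$. Suppose that after $t-1$ timeslots they know the states in $\mathcal A_{t-1}$ and $\mathcal B_{t-1}$.

A link from $\mathcal A_t$ to a node outside $\mathcal A_{t-1}$ must join a tree node whose range contains column $m-t$ to one of its children. There are $O(\log m)$ such links. Each such child lies in $\mathcal B_{t-1}$, since $t\le m/2$, so Bob can supply its message. Alice then knows the states in $\mathcal A_t$ after $t$ timeslots. The same argument applies to Bob.

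Thus Alice learns the outputs of all $a_\gamma$ after $O(T\log^2n)$ bits have been exchanged. Fact \ref{fact_disj} and $\Gamma M\ge m/4$ give \eqref{eq_sim}.

\subsection{Part i)}
Let $M=\min\{\lfloor F/2\rfloor,\lfloor n/100\rfloor\}$, so that $M\le SK$. Choose a catalog in which exactly $M$ functions occur at stages $1,\dots,K$, and use these functions as labels. An active pendant hosts the function that labels it.

If no function of $\phi$ is missing on $\gamma$, then
\[
L_{a_\gamma}^{(\phi,K)}\le2KW+(K+1)m+K+1=(2K+1)W.
\]
Otherwise every feasible route uses a link of length $W'>\alpha(2K+1)W$. Stretch $\alpha$ distinguishes the two cases, so \eqref{eq_sim} applies.

\subsection{Part ii)}
Let
\[
B=\left\lfloor\min\left\{\frac K{8\mu},\ \sqrt{\frac{K}{4(\alpha-1)\mu}},\ \frac n{100}\right\}\right\rfloor\ge1,
\]
and let $\rho=\lceil2(\alpha-1)B\rceil+3$. Then
\[
B\rho\mu\le2(\alpha-1)B^2\mu+4B\mu\le K,
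\]
so we can give every block at least $\rho\mu$ stages.

Use $S'=\min\{S,\lfloor n/(100B)\rfloor\}$ distinct chains of the form in Section \ref{subsec_catalog}, and let any other services duplicate the first. The labels are the $M=S'B$ codewords. Note that $M\le n/100$ and $M=\tilde\Omega(\min\{n,Q\})$. An active pendant $(\gamma,w)$ is a server for $w$. If $F\ge3K$, then $F'\ge K$, so no chain repeats a function.

If no block of $\phi$ is missing on $\gamma$, visiting one server per block gives
\begin{equation}\label{eq_yes}
L_{a_\gamma}^{(\phi,K)}\le(2B+1)W.
\end{equation}

Now suppose that a block of $\phi$ is missing on $\gamma$. A route through the tree costs more than $\alpha(2B+1)W$. Any other route starts and ends at $a_\gamma$, and executes stages $1,\dots,K$ at pendants of $\gamma$. Call a maximal sequence of consecutive stages at one pendant a \emph{visit}. Each visit costs at least $2W$. We count visits block by block.
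\begin{itemize}
\item If a server for $w$ executes $\mu$ consecutive stages of block $w$, count the visit containing them. Different blocks yield different visits, since their servers differ.
\item Otherwise, each of $\rho$ disjoint windows of $\mu$ stages in block $w$ contains a change of pendant. At least $\rho-1$ visits then lie entirely within block $w$. None of them is counted for another block.
\end{itemize}
The missing block is of the second kind, so there are at least $B+\rho-2$ visits. Moreover,
\[
2(B+\rho-2)\ge2B+4(\alpha-1)B+2>\alpha(2B+1).
\]
Hence the distance exceeds $\alpha$ times the bound in \eqref{eq_yes}, and \eqref{eq_sim} applies again.

Finally, take a path of $D$ unit links, with the spare nodes attached to an inner node. Let one end be the only host of all functions, with execution lengths either all $1$ or all larger than $\alpha(D+K+1)$. The other end has no valid output common to both cases, and cannot distinguish them in fewer than $D$ timeslots. So $T^*=\Omega(D)$.

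\section{Proof of Lemma \ref{lem_mean}}
\label{app_mean}
We begin with three observations that are also used later.

First, define the \emph{rank} of a step by
\[
r(J,\pi)=\mathrm{height}(J)+\lceil\log_2^+(\pi/\Delta_0)\rceil,
\]
where $\log_2^+x=\max\{0,\log_2x\}$. All precisions are at most $\pi_0$, and $\pi_0/\Delta_0\le\alpha b(K+1)$. So $r=O(\log n)$, and we may assume $r,h\le\lambda/4$. Thinning occurs only when $\pi\ge2\Delta_0$. Hence the rank decreases with each recursive step, and a run has at most $\lambda$ generations.

Second, splitting conserves mass, and thinning conserves it in expectation. The masses of successive generations therefore form a nonnegative supermartingale. By the maximal inequality, a run overflows with probability at most $1/\lambda$. Consequently,
\begin{equation}\label{eq_cond}
\E\,\psi(\Est)\le(1-1/\lambda)^{-1}\,\E\,\psi(\Step)
\end{equation}
for every nonnegative function $\psi$, with the same arguments $(C,J,\pi)$ on both sides.

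Third, $\beta(C',J)\ge\beta(C,J)$ for every child $C'$. By induction, $\Step(C,J,\pi)$ and $\Est(C,J,\pi)$ are never smaller than $\beta(C,J)$.

We now prove, by induction on $j$, that
\begin{equation}\label{eq_mean}
\E\,\Est(C,J,\pi)\le(1+2/\lambda)^j\,\Phi(J)
\end{equation}
whenever the level-$j$ cluster $C$ contains $\{v_t:t\in J\}$. The case $j=0$ is the inequality $\beta\le\Phi$. For $j\ge1$, put $A=(1+2/\lambda)^{j-1}$ and $A_r=A(1+2r/\lambda^2)$. We show by induction on the rank $r$ that
\[
\E\,\Step(C,J,\pi)\le A_r\Phi(J).
\]
This is clear for $|J|=1$. For $|J|\ge2$ we have $\Phi(J)=\theta_{j(J)}+\Phi(J_1)+\Phi(J_2)$. Conditional on thinning, the mean is $\E\,\Step(C,J,\pi/2)\le A_{r-1}\Phi(J)$. Conditional on splitting, it is at most
\[
2\Delta_j+A_{r-1}[\Phi(J_1)+\Phi(J_2)].
\]

If $j(J)=j$, the last expression is at most $A_{r-1}\Phi(J)$, because $2\Delta_j\le\theta_j$. A stop returns $u\le\theta_j\le\Phi(J)$. So the claim holds in this case.

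If $j(J)<j$, one child contains all the nodes $v_t$, $t\in J$. Any probe then has $\E u\le A\Phi(J)$. By Markov's inequality, a split has probability at most $A\Phi(J)/\theta_j$. Conditional on a stop, the mean is $\E[u\mid u\le\theta_j]\le\E u\le A\Phi(J)$. Altogether,
\[
\E\,\Step\le A_{r-1}\Phi(J)+2\Delta_j\frac{A\Phi(J)}{\theta_j}=A_r\Phi(J).
\]

Since $r\le\lambda/4$, inequality \eqref{eq_cond} now gives \eqref{eq_mean}. Finally, $(1+2/\lambda)^h\le e^{1/2}<2$.

\section{Proof of Lemma \ref{lem_tail}}
\label{app_tail}
For a level-$j$ cluster $C$ with a child $C'$, the definitions give
\begin{gather}
0\le\opt(C,J)-\beta(C,J)\le|J|\Delta_j,\label{eq_a}\\
\opt(C,J)\le\opt(C,J_1)+\opt(C,J_2)+\Delta_j,\label{eq_b}\\
\opt(C,J)\le\opt(C',J),\quad\beta(C,J)\le\beta(C',J).\label{eq_c}
\end{gather}
Also, $\opt=\beta$ if $j=0$ or $|J|=1$. Define
\begin{align*}
\xi(C,J)&=[\opt(C,J)-\beta(C,J)-\Delta_j]^+,\\
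a(\pi)&=1-2\lambda^{-2}\log_2^+(\pi/\Delta_0)\in[1/2,1].
\end{align*}
Call $\Est(C,J,\pi)$ \emph{faulty} if its value is below
\[
\beta(C,J)+a(\pi)\xi(C,J)-\lambda\pi.
\]

Consider a step $\Step(C,J,\pi)$, and abbreviate $\beta,\xi,a$ accordingly. Let $Z=\Step(C,J,\pi)-\beta\ge0$. Let $\mathcal N$ be the event that no call issued to a child, by this step or by its recursive steps at $C$, is faulty. We claim that
\begin{equation}\label{eq_moment}
\E\big[\mathbf 1_{\mathcal N}\,e^{-Z/\pi}\big]\le e^{-a\xi/\pi}.
\end{equation}

We use induction on the rank. The claim is trivial if $\xi=0$, so assume $\xi>0$. Then $j\ge1$ and $|J|\ge2$.

If the step probes, condition on the children's answers. We may assume that none is faulty. Let $a'=a(\pi/\lambda^6)\in[a,1]$. For the child $C'$ attaining the minimum,
\begin{align}
u&\ge(1-a')\beta(C',J)+a'\opt(C',J)-a'\Delta_{j-1}-\pi/\lambda^5\notag\\
&\ge\beta+a'(\xi+\Delta_j-\Delta_{j-1})-\pi/\lambda^5\notag\\
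&\ge\beta+a\xi+\Delta_j/4-\pi/\lambda^5,\label{eq_u}
\end{align}
where the second line uses \eqref{eq_c}. There are three outcomes.

\emph{Stop.} Here $\pi/\lambda^5\le\Delta_j/\lambda\le\Delta_j/4$, so \eqref{eq_u} gives $Z\ge a\xi$.

\emph{Split.} Here $Z=2\Delta_j+Z_1+Z_2$, where $Z_1,Z_2$ come from independent steps. By \eqref{eq_b},
\[
\xi\le\xi(C,J_1)+\xi(C,J_2)+2\Delta_j.
\]
Multiplying the two inductive bounds and using $a\le1$ gives \eqref{eq_moment}.

\emph{Thin.} If there was no probe, \eqref{eq_a} gives $\xi\le\pi/\lambda^2$. If there was one, then $u\le\lambda^2\Delta_j<\pi/\lambda^2$, and \eqref{eq_u} gives $\xi\le4\pi/\lambda^2$. Let $a''=a(\pi/2)=a+2/\lambda^2\le1$. By induction, the conditional expectation in \eqref{eq_moment} is at most
\begin{align*}
\tfrac12+\tfrac12e^{-2a''\xi/\pi}&=e^{-a''\xi/\pi}\cosh(a''\xi/\pi)\\
&\le\exp\Big(-\frac{a''\xi}{\pi}+\frac{\xi^2}{2\pi^2}\Big)\le e^{-a\xi/\pi}.
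\end{align*}
This proves \eqref{eq_moment}.

By Markov's inequality, $\Pr(\mathcal N\text{ and }Z<a\xi-\lambda\pi)\le e^{-\lambda}$. Let $\epsilon_j$ be the supremum of the probabilities that a level-$j$ call is faulty, so $\epsilon_0=0$. The intervals in one generation are disjoint, so a run issues at most $\lambda(K+1)n$ calls. By \eqref{eq_cond},
\[
\epsilon_j\le2\big(e^{-\lambda}+\lambda(K+1)n\,\epsilon_{j-1}\big).
\]
Since $h=O(\log n)$ and $c_0$ is large, $\epsilon_h\le n^{O(h)}e^{-\lambda}\le e^{-\lambda/2}$.

A top-level call that is not faulty has $\Est\ge\beta+\xi/2-\lambda\pi_0$. Together with $\opt\le\beta+\xi+\Delta_h$, this proves the lemma.

\section{Proof of Theorem \ref{thm_upper}}
\label{app_upper}
\subsection{Stretch}
Suppose that a cluster $C$ accepts $k$. We have $d(u,v)\le\tau(u,v)+\Delta_0$ and $K\Delta_0\le\Delta_h$. By Lemma \ref{lem_tail}, w.h.p.\ every $i\in C$ satisfies
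\begin{align*}
L_i^{(\phi,k)}&\le\opt(C,I)+2\Delta_h\le2Y+2\lambda\pi_0+3\Delta_h\\
&=(32b\lambda^5+\alpha/4+12\lambda)X\le\alpha X/2.
\end{align*}
By monotonicity in $k$, no output is below the true distance.

For the other direction, fix $i,\phi,X$. Let $k^*$ be the largest index with $L_i^{(\phi,k^*)}\le X$, if there is one, and fix an optimal route for it. Let $N_j$ count the link traversals of this route that join different level-$j$ clusters. Then $\E N_j\le\lambda X/\Delta_j$, and in particular $\Pr(N_h>0)\le1/4$. Put
\[
\Psi=X+\lambda\sum_{j=1}^h\theta_jN_{j-1}.
\]
We have $\E\Psi\le X+hb\lambda^4X\le b\lambda^5X/2$. So with probability at least $1/2$, both $N_h=0$ and $\Psi\le2b\lambda^5X$. W.h.p., one of the sampled hierarchies has both properties.

In that hierarchy, the route lies in the level-$h$ cluster of $i$. Take any $k\le k^*$ and the first $k+1$ hosts of the route. An interval $J$ with $j(J)=j\ge1$ contains two consecutive stages whose hosts lie in different level-$(j-1)$ clusters. There are at most $N_{j-1}$ such pairs, and each belongs to at most $\lambda$ intervals. Hence $\Phi(\{0,\dots,k\})\le\Psi$.

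By Lemma \ref{lem_mean}, the estimator has mean at most $Y/4$, so each test accepts $k$ with probability at least $3/4$. W.h.p., the binary search rejects no index $k\le k^*$, and so $k_i(X)\ge k^*$.

The smallest power of two $X\ge L_i^{(\phi,k)}$ therefore has $k_i(X)\ge k$. The output is thus at most $\alpha L_i^{(\phi,k)}$. A union bound covers all the polynomially many events used here.

\subsection{Aggregation in Clusters}
Connected components can be labeled and given leaders in $\tilde O(\sqrt n+D)$ timeslots \cite{thurimella}. Suppose each node holds $M$ words of $O(\log n)$ bits. Then all clusters of one level can learn their coordinatewise minima in
\begin{equation}\label{eq_agg}
\tilde O(\sqrt{nM}+M+D)
\end{equation}
timeslots, by the following standard method. Each leader grows a breadth-first tree inside its cluster to depth $\lceil\sqrt{nM}\rceil$. If the tree spans the cluster, the minima are pipelined on it. At most $\sqrt{n/M}$ clusters are not spanned. Their at most $\sqrt{nM}$ coordinates are pipelined on a global breadth-first tree. A broadcast from each leader is a special case.

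We first use \eqref{eq_agg} with $M=F$ at every level, after which each leader can evaluate $\beta$. The leader executes Algorithm \ref{alg_step} one generation at a time. A batch of probes costs one broadcast, the parallel calls at the children, and one aggregation. No other operation requires communication.

\subsection{Number of Probes}
Each split adds at least $2\Delta_j$ to the value of a run. After more than $\sigma$ splits, the value exceeds $4b\lambda^4\Delta_j$. This is at least $\lambda^2\Delta_{j+1}$ if $j<h$, and equals $Y$ if $j=h$. Such a run can no longer overflow, so the leader may end it at once and report $\infty$.

The same report is made for any value above the relevant threshold. This changes no decision, because a value is used only when it is at most that threshold. The reported finite values are polynomially bounded multiples of $b^{-h}$, so they fit in $O(\log n)$ bits. Precisions are sent as exponents.

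An overflowing run is abandoned before its heavy generation is executed. A call needs more than $\lambda$ runs with probability at most $\lambda^{-\lambda}$. As long as this does not happen, each call executes at most $\lambda^2$ generations. Each of them has at most $\sigma+1\le b\lambda^5$ steps, and total mass at most $\lambda$ times that of the call. The protocol then makes $n^{O(1)}(b\lambda^7)^h$ calls in all, so w.h.p.\ it never happens.

Let $P_j$ be the number of probes that a given level-$j$ cluster makes during one test, for $1\le j\le h$. Each call makes at most $b\lambda^7$ probes, so
\begin{equation}\label{eq_P1}
P_j\le(b\lambda^7)^{h-j+1}\le\lambda^{7h}b^{h-j+1}.
\end{equation}

The steps of a call have total mass at most $\lambda^3$ times its own, and a probe multiplies mass by $\lambda^6$. The steps at the cluster thus have total mass at most $\lambda^{9(h-j)+3}(K+1)/\pi_0$. A step probes only if its mass exceeds $1/(\lambda^2\Delta_j)$. Therefore
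\begin{equation}\label{eq_P2}
P_j\le\lambda^{9(h-j)+5}\frac{(K+1)\Delta_j}{\pi_0}\le\lambda^{9h}b^{j-h}\frac{K+1}{\alpha}.
\end{equation}
The geometric mean of \eqref{eq_P1} and \eqref{eq_P2} gives, at every level,
\[
P_j\le q:=\lambda^{8h}\sqrt{b(K+1)/\alpha}.
\]

\subsection{Running Time}
Run all clusters and all services in lockstep. A batch of level-$j$ calls takes $R_j$ aggregation phases, where $R_0=0$ and $R_j=\lambda^2(R_{j-1}+2)$. So $R_h=\lambda^{O(h)}$. Each phase involves clusters of one level and $O(S(1+q))$ words per cluster. This also covers broadcasting the results of the binary searches.

The guesses, hierarchies, search steps and repeated tests contribute a polylogarithmic factor. Fact \ref{fact_ldd} and \eqref{eq_agg} now give the stated time.

\section{Proof of Theorem \ref{thm_layer}}
\label{app_layer}
Let $N=S(K+1)+1$ and $\kappa=\lceil n/\epsilon\rceil$. Form an undirected graph $\mathcal H$ from $N$ copies of $\mathcal G$: a source layer with unit link lengths, and a layer for each $(\phi,k)$ with link lengths $\kappa l_{ij}$. For each host $v$ of $f_k$, join its copy in layer $(\phi,k)$ to its copy in the preceding layer by an edge of length $\kappa l_v(f_k)$. The layer preceding $(\phi,0)$ is the source layer.

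Fix a node in the source layer. Its distance to the copy of $i$ in layer $(\phi,k)$ is at most $\kappa L_i^{(\phi,k)}+n$. It is also at least $\kappa L_i^{(\phi,k)}$. To see this, take a path to that copy, and for each $t\le k$ its last entry into layer $(\phi,t)$ from the preceding layer. These entries occur in order and specify hosts $v_0,\dots,v_k$. The pieces between and after them project to walks in $\mathcal G$. So it suffices to approximate single-source distances in $\mathcal H$ and rescale $\epsilon$.

By \cite[Thm.~1.2]{zuzic}, $(1+\epsilon)$-approximate single-source distances in an undirected graph with polynomial size and lengths can be computed in $\epsilon^{-2}n^{o(1)}$ Minor-Aggregation rounds. Such a round consists of exchanges across edges and aggregations over disjoint connected parts. The parts obtain leaders by $O(\log n)$ steps of random star merging, which use the same two operations on fragments whose leaders are known. We implement both operations, with each node simulating its own copies.

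An exchange takes $\tilde O(N)$ timeslots. For an aggregation, each leader sends a token on a depth-first traversal of its part. Every newly visited node notifies its neighbors, so the token moves only along edges of the traversal tree. The traversal is abandoned after $\sqrt{nN}$ nodes. If it completes, a second traversal distributes the aggregate.

A part uses $O(\sqrt{nN})$ steps and sends at most one message per physical link in each step. Each physical link carries $O(N)$ messages in total. Following \cite{lmr}, delay each part by an independent uniform number of steps in $\{1,\dots,N\}$. By the Chernoff bound, w.h.p.\ each link then carries $O(\log n)$ messages per step.

At most $\sqrt{nN}$ parts abandon their traversals, and these use a global breadth-first tree. One Minor-Aggregation round therefore takes $\tilde O(\sqrt{nN}+N+D)$ timeslots, which proves the first claim.

For the second claim, apply the same construction with $F$ one-function chains. This gives estimates $\tilde\Lambda_i(f)$, within a factor $2$, of
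\[
\Lambda_i(f)=\min_v[l_v(f)+d(v,i)].
\]
Any route must execute each $f_t$ and then reach $i$, and one feasible route returns to $i$ after every stage. Hence
\[
\max_{t\le k}\Lambda_i(f_t)\le L_i^{(\phi,k)}\le2\sum_{t\le k}\Lambda_i(f_t).
\]
The output $2\sum_{t\le k}\tilde\Lambda_i(f_t)$ thus has stretch at most $4(K+1)$.

\end{document}
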